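\documentclass[letterpaper,10pt]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\title{\LARGE\bf A Sharp Threshold for Byzantine Resilience in Link-Based
Resource Sharing Problems of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Agents with private convex costs share resources over the links of a connected graph, and any number of them may be Byzantine. We ask when the honest agents can still settle quantities and prices on all links between them, so that every attack amounts to a misreport of the attackers' costs. Communication is synchronous, between neighbors, and without signatures. For smooth, strongly convex costs with condition number $\kappa$ and a known bound on the gradient at the origin, we prove that this is possible if and only if $q^2\rho<1$. Here $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\rho$ is the non-backtracking spectral radius of the graph. Below the threshold, Peaceman--Rachford splitting with an energy test on each link converges linearly. If the graph has a cycle, its convergence factor is $q\sqrt\rho$, which no deterministic protocol improves. At or above the threshold, every protocol fails, even with randomization and unlimited messages. For Lipschitz convex costs with link capacities, deterministic protocols can guarantee arbitrarily small error in bounded time if and only if the graph has at most one cycle. For network flow costs with link capacities and bounded marginal costs, error $\mathcal O(1/\sqrt k)$ is attainable in $k$ rounds on every graph.
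\end{abstract}

\section{Introduction}
We study a network of agents that minimize the sum of their convex costs, subject to the requirement that the two ends of each link agree on the resources exchanged over it. An unknown set of agents is Byzantine: they may send arbitrary messages, including inconsistent ones to different neighbors. Our goal is to determine the graphs and costs for which the remaining agents can still solve their part of the problem.

The problem models economic dispatch among interconnected energy systems. Ananduta, Nedi\'c and Ocampo-Martinez \cite{ananduta} gave an augmented Lagrangian method for it that withstands random link failures and randomly inactive agents, provided that the messages which do arrive are genuine. When the computation runs on devices with many owners, this proviso is a serious one. Munsing and Moura \cite{munsing} show that a compromised agent can prevent convergence throughout a network by injecting noise.

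No method can stop an attacker from following the rules with a false cost function. We therefore aim to ensure that attackers can do \emph{nothing more} than that. For link-based problems, this is achieved once every two honest neighbors agree on a quantity and a price (Lemma~\ref{le:meaning}). The difficulty is that an honest agent passes on the disturbances that it receives. A test that is strict enough to stop an attacker may therefore also reject the attacker's honest neighbors.

We show that this difficulty has an exact threshold. Throughout, rounds are synchronous and there are no signatures or shared secrets. Let $\rho$ be the growth rate of the number of non-backtracking walks in the graph. For smooth, strongly convex costs with a known gradient bound at the origin, resilience to arbitrarily many attackers is possible if and only if $\rho\le1$ or the condition number satisfies
\begin{equation}
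\kappa<\left(\frac{\sqrt\rho+1}{\sqrt\rho-1}\right)^{2}.
\label{eq:threshold}
\end{equation}
On graphs with a cycle we also find the optimal linear rate of deterministic protocols (Theorem~\ref{th:main}). The method that attains it uses one local minimization and one vector per neighbor in each round. The impossibility holds for all protocols. It needs at most $2\Delta-2$ attackers, where $\Delta$ is the maximum degree, and on some graphs only one. We then treat capacitated problems with bounded marginal costs and no strong convexity. For general costs of this kind, deterministic protocols can guarantee every accuracy exactly when the graph has at most one cycle (Theorem~\ref{th:convex}). For network flow costs they can do so on every graph (Theorem~\ref{th:flow}).

We now relate these results to earlier work. Resilient methods for resource allocation with a global constraint \cite{uribe,wang} use robust aggregation, limit the number of attackers, and reach a neighborhood of a prescribed optimum. Exact convergence in consensus optimization has been obtained when the costs are redundant \cite{gupta}. Our target is different, since attackers remain trading partners with arbitrary preferences, and it is reached exactly without redundancy or an honest majority. Tests for attacks on the alternating direction method of multipliers appear in \cite{munsing,li}. The convexity test of \cite{munsing} is the closest in spirit to ours, but it admits both false alarms and missed attacks. Byzantine broadcast also reduces attacks to misreports. It discloses the costs and, for $f$ attackers, requires either signatures \cite{dolevstrong} or more than $3f$ agents and connectivity above $2f$ \cite{dolev}. The closest solution concept that we know is Byzantine stable matching \cite{matching}, where stability is required among honest parties and the thresholds concern the number of attackers. To our knowledge, no threshold of the form \eqref{eq:threshold} has been established for resilient optimization.

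Several of our tools are classical. The underlying iteration is Peaceman--Rachford splitting \cite{lions,bastianello}, with the contraction factor of \cite{giselsson}, written in wave variables \cite{niemeyer}. The energy test is inspired by the passivity observer of \cite{hannaford}. Our contribution on this side is a system of energy budgets that honest agents always meet. The lower bounds use the covering technique of \cite{angluin,flm}, together with costs that make the covering tree an amplifier. The resulting condition $q^2\rho<1$ has the same form as the Kesten--Stigum bound for branching processes \cite{kesten}. The method for flows combines price monotonicity, as in \cite{elbaz}, with Halpern's iteration \cite{halpern} and the weights of \cite{sabach}.

\section{Problem formulation}
\subsection{Preliminaries}
\paragraph*{Notations} The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The subdifferential of $F$ is $\partial F$. The function $\iota(\bm v)$ equals $0$ if $\|\bm v\|_\infty\le1$ and $+\infty$ otherwise. The graph $\G=(\N,\mathcal E)$ is finite, simple and connected, with at least one link. Its maximum degree is $\Delta$, and $\N_i$ is the set of neighbors of $i$. Each link $\{i,j\}$ gives two arcs, $i\to j$ and $j\to i$.

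\begin{definition}
\textit{(Non-backtracking matrix)} The matrix $M$ acts on vectors indexed by arcs by
$$(Mh)_{j\to i}=\sum_{l\in\N_j\setminus\{i\}}h_{l\to j}.$$
Its spectral radius is denoted by $\rho$. \eod
\end{definition}

Define the nondecreasing sequences $c_{j\to i}(0)=0$,
\begin{align}
c_{j\to i}(k)&=1+\sum_{l\in\N_j\setminus\{i\}}c_{l\to j}(k-1),\label{eq:credit}\\
\nu(k)&=\max_{\{i,j\}\in\mathcal E}\bigl(c_{j\to i}(k)+c_{i\to j}(k)\bigr).\notag
\end{align}
Thus $c(k)=\sum_{s<k}M^s\bm 1$ counts, by final arc, the walks of at most $k$ arcs that never immediately reverse an arc. By Gelfand's formula,
\begin{equation}
\lim_{k\to\infty}\nu(k)^{1/k}=\max\{\rho,1\}.
\label{eq:growth}
\end{equation}
We recall some standard facts. On a tree, such walks have bounded length, so $\rho=0$ and $\nu$ is bounded. With exactly one cycle, the number of walks of each length is positive and bounded, so $\rho=1$ and $\nu(k)=\mathcal O(k)$. With two or more cycles, this number grows exponentially, so $\rho>1$. Finally, $\rho\le\Delta-1$, with equality on regular graphs.

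\subsection{Multi-agent optimization}
Agent $i$ chooses an import $\bm v_i^j\in\mathbb R^{n_s}$ from each neighbor $j$. We write $\bm v_i=[\bm v_i^j]_{j\in\N_i}$, and likewise for other link variables. The problem is
\begin{equation}
\begin{aligned}
&\text{minimize}\quad\sum_{i\in\N}F_i(\bm v_i)\\
&\text{subject to}\quad\bm v_i^j+\bm v_j^i=0,\quad\forall\{i,j\}\in\mathcal E.
\end{aligned}
\label{eq:opt}
\end{equation}
This is the problem of \cite{ananduta} after the private decisions have been minimized out and the local constraints absorbed into $F_i$. We consider three \emph{alternative} assumptions, each defining a class of costs.

\begin{assumption}\label{as:S}
\textit{(Class $\mathcal S_\kappa$, $\kappa>1$)} The function $F_i$ is $\kappa^{-1/2}$-strongly convex, its gradient is $\kappa^{1/2}$-Lipschitz, and $\|\nabla F_i(0)\|_2\le1$. We put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. \eod
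\end{assumption}

\begin{assumption}\label{as:L}
\textit{(Class $\mathcal L$)} The function $F_i$ is the sum of $\iota$ and a convex function that is $1$-Lipschitz in $\|\cdot\|_2$. \eod
\end{assumption}

\begin{assumption}\label{as:W}
\textit{(Class $\mathcal W$)} Agent $i$ owns a finite network of buses $n$ and directed lines $\alpha$. Each scalar coordinate of $\bm v_i$ enters one bus, and
$$F_i(\bm v_i)=\iota(\bm v_i)+\min_{\bm u}\Bigl(\sum_n\varphi_n(w_n)+\sum_\alpha\chi_\alpha(u_\alpha)\Bigr).$$
Here $u_\alpha$ is the flow on line $\alpha$, and $w_n$ is the net inflow at bus $n$ from lines and imports. Each $\varphi_n:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz. Each $\chi_\alpha$ is closed, proper and convex, with bounded domain. \eod
\end{assumption}

\begin{remark}
The constants only fix units. For example, $\mu$-strongly convex, $L$-smooth costs with a common known bound on $\|\nabla F_i(0)\|_2$ can be rescaled into $\mathcal S_{L/\mu}$. Class $\mathcal W$ models dispatch on a transport network with a cap on the marginal cost of imbalance. Lossless storage is a line between two copies of a bus in consecutive periods. \eod
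\end{remark}

A \emph{plan} of agent $i$ is a pair $(\bm v_i,\bm p_i)$ with $-\bm p_i\in\partial F_i(\bm v_i)$, that is, a vector of imports and a vector of prices at which these imports are optimal. The \emph{mismatch} of two plans on their common link is
$$r_{ij}=\max\bigl\{\|\bm v_i^j+\bm v_j^i\|_\infty,\ \|\bm p_i^j-\bm p_j^i\|_\infty\bigr\}.$$

\subsection{Communication and Byzantine agents}
A \emph{protocol} runs in rounds $k=1,2,\dots$. In each round, an agent sends a message to each neighbor, receives their messages, and outputs a plan. Its actions may depend in any way on its identity, the graph, the class of costs, its own cost and the messages received. A randomized protocol may also use independent private coins. Computation and message size are unrestricted. An agent knows on which link a message arrives, but there are no signatures or secrets shared in advance.

The agents in an unknown set $\mathcal H\subseteq\N$ are \emph{honest}: they have costs in the given class and follow the protocol. The others send arbitrary messages, or none. A link is honest if both of its ends are.

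\begin{definition}
\textit{(Resilience)} A protocol is resilient for a class $\mathcal F$ if, for every $\mathcal H$, all honest costs in $\mathcal F$ and every attack, with probability one the honest plans remain bounded and $r_{ij}(k)\to0$ on every honest link. The minimax mismatch after $k$ rounds is
$$R_k(\mathcal F)=\inf\ \sup\ r_{ij}(k),$$
where the infimum is over deterministic protocols and the supremum is over $\mathcal H$, honest costs in $\mathcal F$, attacks and honest links. \eod
\end{definition}

The next lemma explains why the mismatch is the relevant quantity.

\begin{lemma}\label{le:meaning}
If the honest plans have zero mismatch on every honest link, then $(\bm v_i)_{i\in\mathcal H}$ is part of a solution of \eqref{eq:opt} in which the Byzantine agents' costs are replaced by suitable linear functions. If the honest costs are differentiable, zero mismatch is also necessary for $(\bm v_i)_{i\in\mathcal H}$ to be part of a solution under any replacement of the Byzantine costs.
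\end{lemma}
\begin{proof}
For $l\notin\mathcal H$, put $(\bm v_l^j,\bm p_l^j)=(-\bm v_j^l,\bm p_j^l)$ if $j\in\mathcal H$, and $(\bm v_l^j,\bm p_l^j)=(0,0)$ otherwise. Replace $F_l$ by $-\langle\bm p_l,\cdot\rangle$. Every agent now holds a plan, and only honest links can have a mismatch. For any feasible $\tilde{\bm v}$, convexity gives
\begin{align*}
&\sum_{i\in\N}\bigl(F_i(\bm v_i)-F_i(\tilde{\bm v}_i)\bigr)\le\sum_{i\in\N}\langle\bm p_i,\tilde{\bm v}_i-\bm v_i\rangle\\
&=\!\!\sum_{\text{honest }\{i,j\}}\!\!\bigl(\langle\bm p_i^j-\bm p_j^i,\tilde{\bm v}_i^j-\bm v_i^j\rangle-\langle\bm p_j^i,\bm v_i^j+\bm v_j^i\rangle\bigr).
\end{align*}
With zero mismatch, $\bm v$ is feasible and the right-hand side vanishes. Conversely, a solution satisfies $\bm v_i^j+\bm v_j^i=0$, and varying the exchange on one honest link gives $\bm p_i^j=\bm p_j^i$.
\end{proof}

\begin{remark}
Take $\tilde{\bm v}$ to be zero on all links that are not honest. The proof then shows that, counting trades with attackers at the planned prices, the honest agents do at least as well as by trading optimally among themselves. The guarantee concerns the computed plans. It does not force an attacker to deliver or to pay. \eod
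\end{remark}

Our lower bounds use few attackers. Let $f(\G)$ be the least $f$ with the following property: for each link, one can delete at most $f$ agents, other than its ends, so that the component containing the link is a tree. Deleting the other neighbors of the two ends shows that $f(\G)\le2\Delta-2$. If $\G$ consists of two hubs joined by internally disjoint paths, at least two in number and each of length at least two, then $f(\G)=1$.

\section{Proposed method}
\subsection{Algorithm design}
For $\eta>0$ and a vector $\bm a$, agent $i$ obtains a plan from
\begin{equation}
\begin{aligned}
\bm v_i&=\arg\min_{\bm v}\ F_i(\bm v)+\langle\bm a,\bm v\rangle+\tfrac\eta2\|\bm v\|_2^2,\\
\bm p_i&=\bm a+\eta\bm v_i.
\end{aligned}
\label{eq:local}
\end{equation}
The \emph{incoming} and \emph{outgoing waves} of a plan are $\bm a_i=\bm p_i-\bm v_i$ and $\bm b_i=\bm p_i+\bm v_i$. For $\eta=1$, \eqref{eq:local} produces the unique plan with incoming wave $\bm a$. We denote its outgoing wave by $S_i(\bm a)$, so every plan satisfies $\bm b_i=S_i(\bm a_i)$. The vectors $\bm a_i^j-\bm b_j^i$ and $\bm a_j^i-\bm b_i^j$ equal $\pm(\bm p_i^j-\bm p_j^i)-(\bm v_i^j+\bm v_j^i)$, and hence
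\begin{equation}
r_{ij}\le\max\bigl\{\|\bm a_i^j-\bm b_j^i\|_\infty,\|\bm a_j^i-\bm b_i^j\|_\infty\bigr\}\le2r_{ij}.
\label{eq:waves}
\end{equation}

Peaceman--Rachford splitting uses each outgoing wave as the neighbor's next incoming wave. We call the weighted sum of squared changes of a wave its \emph{energy}. After the first round, an honest agent emits no more energy than it has absorbed. Algorithm~\ref{alg:energy} caps the \emph{net} energy that an agent accepts on each link. By \eqref{eq:credit}, the cap on $j\to i$ covers the initial energy of $j$ and all the net energy that $j$ may accept from its other neighbors.

Under Assumption~\ref{as:S} the parameters are $(\beta,\theta,A)=(1,q,\infty)$. Under Assumption~\ref{as:L} they are $\beta=\theta\in(0,1]$ and $A=2$.

\begin{alg}\label{alg:energy}
Splitting with energy budgets.

\noindent\textbf{Initialization:} Agent $i$ sets $\bm a_i(0)=\bm m_i(0)=0$ and $I_i^j(0)=O_i^j(0)=0$. It computes $(\bm v_i(0),\bm p_i(0))$ from \eqref{eq:local} with $\bm a=0$ and $\eta=1$.

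\noindent\textbf{Round $k\ge1$:} Agent $i$ performs steps 1--3 for each $j\in\N_i$, and then step 4.
\begin{enumerate}
\item Send $\bm m_i^j(k)=\beta\bigl(\bm p_i^j(k-1)+\bm v_i^j(k-1)\bigr)$.
\item Accept the vector $\bm z$ received from $j$ if $\|\bm z\|_\infty\le A$ and
\begin{multline}
I_i^j(k-1)+\theta^{2-2k}\|\bm z-\bm a_i^j(k-1)\|_2^2\\
-O_i^j(k-1)\le4c_{j\to i}(k).
\label{eq:test}
\end{multline}
In that case set $\bm a_i^j(k)=\bm z$. Otherwise, or if no vector arrives, set $\bm a_i^j(k)=\bm a_i^j(k-1)$.
\item Obtain $I_i^j(k)$ from $I_i^j(k-1)$ by adding $\theta^{2-2k}\|\bm a_i^j(k)-\bm a_i^j(k-1)\|_2^2$. Obtain $O_i^j(k)$ from $O_i^j(k-1)$ by adding $\theta^{2-2k}\|\bm m_i^j(k)-\bm m_i^j(k-1)\|_2^2$.
\item Output $(\bm v_i(k),\bm p_i(k))$ from \eqref{eq:local} with $\bm a=\bm a_i(k)$ and $\eta=1$. \eod
\end{enumerate}
\end{alg}

For network flow costs, the price response in \eqref{eq:local} is nonexpansive in the maximum norm. Disturbances on different links then do not add up, and a test that ignores the graph suffices.

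\begin{alg}\label{alg:flow}
Price averaging for network flows.

\noindent\textbf{Initialization:} Given a horizon $K$, agent $i$ sets $\eta=2/\sqrt{K+3}$ and $\bm\lambda_i(0)=0$. It computes $(\bm v_i(0),\bm p_i(0))$ from \eqref{eq:local} with $\bm a=0$.

\noindent\textbf{Round $k\ge1$:} Agent $i$ performs steps 1--2 for each $j\in\N_i$, and then step 3.
\begin{enumerate}
\item Send $\bm p_i^j(k-1)$, receive $\bm z$, and form
$$\hat{\bm\lambda}=\frac{k}{k+2}\cdot\frac{\bm p_i^j(k-1)+\bm z}{2}.$$
\item If $\|\hat{\bm\lambda}\|_\infty\le1$ and $\|\hat{\bm\lambda}-\bm\lambda_i^j(k-1)\|_\infty\le2/(k+2)$, set $\bm\lambda_i^j(k)=\hat{\bm\lambda}$. Otherwise, or if no vector arrives, set $\bm\lambda_i^j(k)=\bm\lambda_i^j(k-1)$.
\item Output $(\bm v_i(k),\bm p_i(k))$ from \eqref{eq:local} with $\bm a=\bm\lambda_i(k)$. \eod
\end{enumerate}
\end{alg}

\subsection{Convergence and impossibility statements}
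The following results hold for every $n_s\ge1$. The upper bounds allow any number of Byzantine agents. The lower bounds and impossibility claims remain true if that number is known to be at most $f(\G)$. For a graph with a cycle, $\gamma>0$ denotes a constant that depends only on the graph. One can take $\gamma=1/4$ on regular graphs.

\begin{theorem}\label{th:main}
A resilient protocol for $\mathcal S_\kappa$ exists if and only if $q^2\rho<1$. More precisely:
\begin{enumerate}[label=\alph*.]
\item (Convergence) Let $q^2\rho<1$. Under any attack, Algorithm~\ref{alg:energy} never rejects an honest message, the honest plans converge, and on every honest link
$$r_{ij}(k)\le2q^k\sqrt{\nu(k+1)}\longrightarrow0.$$
\item (Optimal rate) If $q^2\rho<1$ and $\G$ has a cycle, then
$$R_k(\mathcal S_\kappa)\ge\gamma(1-q\sqrt\rho)(q\sqrt\rho)^k.$$
Consequently, $\lim_{k\to\infty}R_k(\mathcal S_\kappa)^{1/k}=q\sqrt\rho$.
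\item (Impossibility) If $q^2\rho\ge1$, then no deterministic or randomized protocol is resilient, and $R_k(\mathcal S_\kappa)\ge(1-q)/(4\sqrt\Delta)$ for all $k$. \eod
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf1}.
\end{proof}

For example, on every $3$-regular graph the critical condition number is $17+12\sqrt2\approx34$. Below it any number of attackers can be tolerated, and at or above it four attackers defeat every protocol. On the five-agent graph $K_{2,3}$ we have $\rho=\sqrt2$. The critical value is about $134$, and from that value on a single attacker suffices. Without attackers, Algorithm~\ref{alg:energy} is ordinary Peaceman--Rachford splitting and contracts with factor $q$.

\begin{theorem}\label{th:convex}
We have $R_K(\mathcal L)\to0$ if and only if $\G$ has at most one cycle. More precisely:
\begin{enumerate}[label=\alph*.]
\item Under Assumption~\ref{as:L} and any attack, Algorithm~\ref{alg:energy} with $\beta=(K^2\nu(K+1))^{-1/(2K)}$ gives, on every honest link,
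$$r_{ij}(K)\le\frac{2+\ln\bigl(K^2\nu(K+1)\bigr)}{K}.$$
This is $\mathcal O(\log K/K)$ if $\G$ has at most one cycle.
\item If $\G$ has at least two cycles, then $R_K(\mathcal L)\ge\gamma(1-\rho^{-1/2})$ for all $K$, and $\limsup_KR_K(\mathcal L)\le2(1-\rho^{-1/2})$. \eod
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf2}.
\end{proof}

The costs used for this lower bound are differentiable convex functions on boxes, so they satisfy the assumptions of \cite{ananduta}.

\begin{theorem}\label{th:flow}
Under Assumption~\ref{as:W}, on every graph and under any attack, Algorithm~\ref{alg:flow} never rejects an honest message and gives $r_{ij}(K)\le4/\sqrt{K+3}$ on every honest link. \eod
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf3}.
\end{proof}

\begin{remark}
The finite-time upper bounds can be combined with the random failures of \cite{ananduta}. Suppose that the agents share an iteration counter and that, independently across iterations, each honest link is active together with its ends with probability at least $\underline\alpha>0$. Repeat the transmissions of each round for $\lceil\underline\alpha^{-1}\ln(K|\mathcal E|/\delta)\rceil$ iterations. By a union bound, with probability at least $1-\delta$ all messages of the first $K$ rounds arrive on all honest links, and the bounds on $r_{ij}(K)$ hold. \eod
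\end{remark}

\section{Convergence and lower bound analysis}
We first analyze the energy test and construct the tree on which the lower bounds are proved. The three theorems are then treated in turn.

\subsection{Intermediate results}
\begin{lemma}\label{le:S}
Under Assumption~\ref{as:S}, $S_i$ is $q$-Lipschitz in $\|\cdot\|_2$. Under Assumption~\ref{as:L}, it is $1$-Lipschitz and maps $\{\bm a:\|\bm a\|_\infty\le2\}$ into itself. In both cases $\|S_i(0)\|_2\le2$.
\end{lemma}
\begin{proof}
For two plans $(\bm v,\bm p)$ and $(\bm v',\bm p')$, put $Q=\|\bm v-\bm v'\|_2^2+\|\bm p-\bm p'\|_2^2$ and $X=-\langle\bm p-\bm p',\bm v-\bm v'\rangle\ge0$. Then
$$\|\bm b-\bm b'\|_2^2=Q-2X,\qquad\|\bm a-\bm a'\|_2^2=Q+2X,$$
so $S_i$ is $1$-Lipschitz. For a $\mu$-strongly convex, $L$-smooth function, \cite[Theorem 2.1.12]{nesterov} states that
$$(\mu+L)X\ge\mu L\|\bm v-\bm v'\|_2^2+\|\bm p-\bm p'\|_2^2.$$
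In $\mathcal S_\kappa$ this reads $Q\le sX$, with $s=\kappa^{1/2}+\kappa^{-1/2}$. Hence $Q-2X\le\frac{s-2}{s+2}(Q+2X)=q^2(Q+2X)$.

Both classes have a plan $(0,\bm p')$ with $\|\bm p'\|_2\le1$. The plan with $\bm a=0$ has $\bm p=-\bm v$. Since $\bm a'=\bm p'$, we get $\|\bm v\|_2^2\le Q\le\|\bm a-\bm a'\|_2^2\le1$. Thus $\|S_i(0)\|_2=2\|\bm v\|_2\le2$.

In $\mathcal L$, each coordinate of a plan satisfies $p=-\xi-\tau v$, where $|\xi|\le1$, $|v|\le1$ and $\tau\ge0$. Therefore $b=-\xi+(1-\tau)v$ lies between $a=-\xi-(1+\tau)v$ and $-\xi+v\in[-2,2]$.
\end{proof}

\begin{lemma}\label{le:energy}
Let Assumption~\ref{as:S} or~\ref{as:L} hold for the honest agents, and let them run Algorithm~\ref{alg:energy}. For honest $i$, any $j\in\N_i$ and $k\ge1$,
\begin{equation}
\|\bm a_i^j(k)-\bm a_i^j(k-1)\|_2\le2\theta^{k-1}\sqrt{\nu(k)}.
\label{eq:step}
\end{equation}
If $j$ is also honest, then $i$ accepts all of its messages, and
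\begin{equation}
r_{ij}(k)\le2\theta^k\sqrt{\nu(k+1)}+2(1-\beta).
\label{eq:res}
\end{equation}
\end{lemma}
\begin{proof}
Put $O_i^j(-1)=0$. We first claim that, for $k\ge0$,
\begin{equation}
I_i^j(k)-O_i^j(k-1)\le4c_{j\to i}(k).
\label{eq:in}
\end{equation}
This is clear for $k=0$. After an acceptance it is \eqref{eq:test}. Otherwise $I_i^j$ is unchanged while $O_i^j$ and $c_{j\to i}$ do not decrease, so it follows from the previous round.

By Lemma~\ref{le:S}, $\|\bm m_i(1)\|_2\le2$ and, for $s\ge2$,
$$\|\bm m_i(s)-\bm m_i(s-1)\|_2\le\theta\|\bm a_i(s-1)-\bm a_i(s-2)\|_2.$$
Squaring, multiplying by $\theta^{2-2s}$ and summing over $s\le k$ gives
$$\sum_{l\in\N_i}O_i^l(k)\le4+\sum_{l\in\N_i}I_i^l(k-1).$$
We isolate the link to $j$. On every other link we use $O_i^l(k)\ge O_i^l(k-2)$ and \eqref{eq:in} at round $k-1$. With \eqref{eq:credit}, this yields
\begin{align}
O_i^j(k)-I_i^j(k-1)&\le4+4\sum_{l\in\N_i\setminus\{j\}}c_{l\to i}(k-1)\notag\\
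&=4c_{i\to j}(k).
\label{eq:out}
\end{align}
Nothing has been assumed about the neighbors of $i$. Adding \eqref{eq:in} and \eqref{eq:out} gives
$$\bigl(I_i^j(k)-I_i^j(k-1)\bigr)+\bigl(O_i^j(k)-O_i^j(k-1)\bigr)\le4\nu(k),$$
which implies \eqref{eq:step}.

Now let $j$ be honest, and suppose that $i$ and $j$ have accepted each other's messages before round $k$. Then $\bm a_i^j(s)=\bm m_j^i(s)$ and $\bm a_j^i(s)=\bm m_i^j(s)$ for $s<k$. For $\bm z=\bm m_j^i(k)$, the left-hand side of \eqref{eq:test} therefore equals $O_j^i(k)-I_j^i(k-1)$. This is at most $4c_{j\to i}(k)$, by \eqref{eq:out} applied to agent $j$. If $A=2$, then $\|\bm a_j(k-1)\|_\infty\le2$ by construction, so $\|\bm z\|_\infty\le2$ by Lemma~\ref{le:S}. The message is accepted. By symmetry and induction, so are all messages on this link.

Hence $\bm a_i^j(k+1)=\beta\bm b_j^i(k)$, where the run is continued for one more round if necessary. It follows that
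$$\bm b_j^i(k)-\bm a_i^j(k)=\bm a_i^j(k+1)-\bm a_i^j(k)+(1-\beta)\bm b_j^i(k).$$
Either $\beta=1$ or $\|\bm b_j^i(k)\|_\infty\le2$. The same identity holds with $i$ and $j$ exchanged, so \eqref{eq:step} and \eqref{eq:waves} give \eqref{eq:res}.
\end{proof}

The lower bounds use the universal cover $\mathcal T$ of $\G$. This is a tree in which each node is a copy of an agent, and each copy of $i$ is adjacent to exactly one copy of every $j\in\N_i$ and to no other node. A \emph{covering run} of a protocol assigns to each node a cost from the class and executes there the program of the corresponding agent, with independent coins. Different copies of an agent may have different costs. In a deterministic covering run, the plan of a node after $k$ rounds depends only on the costs within distance $k$.

\begin{lemma}\label{le:cover}
Fix a covering run and an edge $\{x,y\}$ of $\mathcal T$, where $x$ and $y$ are copies of $i$ and $j$. There is an execution on $\G$, with at most $f(\G)$ Byzantine agents, in which $i$ and $j$ are honest and their sequences of plans have the same joint law as those of $x$ and $y$.
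\end{lemma}
\begin{proof}
Choose $Z\subseteq\N\setminus\{i,j\}$ with $|Z|\le f(\G)$ such that the component $C$ of $\G-Z$ containing $i$ and $j$ is a tree. It lifts to an isomorphic subtree $\tilde C$ of $\mathcal T$ containing $x$ and $y$. The edges leaving $\tilde C$ correspond bijectively to the links from $C$ to $Z$. Let the agents in $Z$ be Byzantine, and give the agents in $C$ the costs of their copies in $\tilde C$.

On each link from $Z$ to $C$, the attacker simulates the branch of $\mathcal T$ behind the corresponding edge. It feeds that branch the messages it receives on the link and returns the branch's replies. Each reply depends on finitely many simulated nodes. By induction on the round, the agents in $C$ see exactly what their copies see. The agents outside $C\cup Z$ are honest with arbitrary admissible costs and have no influence on $C$.
\end{proof}

Suppose now that $\G$ has a cycle. By the Perron--Frobenius theorem, there is $h\ge0$ with $Mh=\rho h$ and largest entry $1/4$. We regard $h$ as a function on the arcs of $\mathcal T$ and fix an arc $x_0\to o$ on which it is positive. We build a subtree $\mathcal U$ rooted at $x_0$, with $o\notin\mathcal U$ serving as the parent of $x_0$. The children of $x\in\mathcal U$ are its neighbors $y$, other than its parent, with $h_{y\to x}>0$. Depth is distance from $x_0$.

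For $x\in\mathcal U$ with parent $x'$, and a child $y$ of $x$, set
$$\sigma_x=\sqrt{h_{x\to x'}},\qquad g_y=\frac{\sigma_y}{\sqrt\rho\,\sigma_x}.$$
Let $2\gamma$ be the square root of the smallest positive entry of $h$, so that $2\gamma\le\sigma_x\le1/2$. With sums over the children of $x$, the eigenvector equation gives
\begin{equation}
\sum_yg_y^2=1,\qquad\sum_yg_y\sigma_y=\sqrt\rho\,\sigma_x.
\label{eq:weights}
\end{equation}
In particular, every node of $\mathcal U$ has a child.

In the variable space of $x\in\mathcal U$, let $\bm e$ be the unit vector of the first coordinate on the link to the parent. Let $\bm g$ have entry $g_y$ in the first coordinate on the link to each child $y$, and zeros elsewhere. These two vectors are orthonormal. For a vector $\bm v$, write $v_\pm=\langle\bm e\pm\bm g,\bm v\rangle/\sqrt2$, and let $\bm v_\perp$ be its component orthogonal to $\bm e$ and $\bm g$. For a plan at $x$, put $B_x=\langle\bm e,\bm b_x\rangle$. If the mismatches between $x$ and its children are at most $\varepsilon$, then \eqref{eq:waves} gives
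\begin{equation}
\langle\bm g,\bm a_x\rangle=\sum_yg_y(B_y+\varepsilon_y),\qquad|\varepsilon_y|\le2\varepsilon.
\label{eq:children}
\end{equation}

The last intermediate result concerns network flows.

\begin{lemma}\label{le:flow}
Under Assumption~\ref{as:W}, for every $\eta>0$, the map $\bm a\mapsto\bm p_i$ in \eqref{eq:local} is $1$-Lipschitz in $\|\cdot\|_\infty$ and maps the unit cube into itself.
\end{lemma}
\begin{proof}
Since the $\varphi_n$ are finite everywhere, the subdifferential sum rule provides bus prices $\pi_n\in-\partial\varphi_n(w_n)\subseteq[-1,1]$ at an optimum, with two properties. First, $\pi_n-\pi_m\in\partial\chi_\alpha(u_\alpha)$ for each line $\alpha$ from $m$ to $n$. Second, an import $v_\ell$ entering bus $n$ is the projection of $(\pi_n-a_\ell)/\eta$ onto $[-1,1]$. Therefore
\begin{equation}
p_\ell=\operatorname{median}(a_\ell-\eta,\ \pi_n,\ a_\ell+\eta).
\label{eq:median}
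\end{equation}
This lies between $a_\ell$ and $\pi_n$, which proves the claim about the cube.

Use primes for a second input $\bm a'$, and let $D=\|\bm a-\bm a'\|_\infty$. Suppose that $p_\ell-p'_\ell>D$ for some $\ell$. Then $v_\ell>v'_\ell$. By \eqref{eq:median}, this import enters the set $U=\{n:\pi_n-\pi'_n>D\}$. Every import entering $U$ is at least as large as its primed counterpart. By monotonicity of $\partial\chi_\alpha$, we have $u_\alpha\ge u'_\alpha$ on lines entering $U$, and $u_\alpha\le u'_\alpha$ on lines leaving it. Hence $\sum_{n\in U}w_n>\sum_{n\in U}w'_n$. But $\pi_n>\pi'_n$ implies $w_n\le w'_n$ for all $n\in U$, a contradiction. Exchanging the two inputs completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pf1}
\emph{Part a.} Apply Lemma~\ref{le:energy} with $\beta=1$ and $\theta=q$. Since $q^2\max\{\rho,1\}<1$, \eqref{eq:growth} shows that the bounds \eqref{eq:step} are summable and that \eqref{eq:res} tends to zero. Thus $\bm a_i(k)$ converges for every honest $i$. The plans converge because $S_i$ is continuous.

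In the other two parts we write $\vartheta=q\sqrt\rho$. Nodes of $\mathcal T$ whose cost is not specified have the cost $\frac12\|\bm v\|_2^2$. We use the fact that the scalar cost $\frac{c}{2}v^2$ has wave map $a\mapsto\frac{c-1}{c+1}a$, which is $\pm qa$ for $c=\kappa^{\pm1/2}$.

\emph{Part b.} Let a deterministic protocol guarantee mismatch at most $\varepsilon$ after $k$ rounds. Consider two covering runs, indexed by a sign. In both, each $x\in\mathcal U$ of depth at most $k$ has the cost
$$\frac{\sqrt\kappa}2v_+^2+\frac1{2\sqrt\kappa}v_-^2+\frac12\|\bm v_\perp\|_2^2.$$
Its plans satisfy $b_\pm=\pm qa_\pm$, and so $B_x=q\langle\bm g,\bm a_x\rangle$. Each $x\in\mathcal U$ of depth $k+1$ has the cost $\frac12\|\bm v\|_2^2\mp\sigma_x\langle\bm e,\bm v\rangle$, according to the run, so that $B_x=\pm\sigma_x$. All these costs belong to $\mathcal S_\kappa$.

By Lemma~\ref{le:cover}, every edge of $\mathcal T$ has mismatch at most $\varepsilon$ after round $k$. At depths up to $k$, \eqref{eq:children} becomes
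$$\frac{B_x}{\sigma_x}=\vartheta\sum_yg_y^2\Bigl(\frac{B_y}{\sigma_y}+\frac{\varepsilon_y}{\sigma_y}\Bigr),\qquad\Bigl|\frac{\varepsilon_y}{\sigma_y}\Bigr|\le\frac\varepsilon\gamma.$$
The weights $g_y^2$ sum to one. Iterating toward the root gives
$$\Bigl|\frac{B_{x_0}}{\sigma_{x_0}}\mp\vartheta^{k+1}\Bigr|\le\frac\varepsilon\gamma\cdot\frac\vartheta{1-\vartheta}.$$
The two runs have the same costs within distance $k$ of $x_0$, so $B_{x_0}$ is the same in both. Hence $\varepsilon\ge\gamma(1-\vartheta)\vartheta^k$. The limit follows from this bound, part a and \eqref{eq:growth}.

\emph{Part c.} Here $\vartheta\ge1$, so $\rho>1$ and $\mathcal U$ is defined. We choose costs for which $\mathcal T$ admits no approximate equilibrium. Let
$$\phi(v)=\begin{cases}\frac12\kappa^{1/2}v^2,&v\le0,\\ \frac12\kappa^{-1/2}v^2,&v\ge0.\end{cases}$$
In a plan for $\phi$, the numbers $a$ and $v$ have opposite signs, so the wave map is $a\mapsto q|a|$. Set
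$$\zeta=\frac{1-q}{2\sqrt2},\qquad\psi(v)=\phi(v-\zeta)-\zeta v.$$
The plans for $\psi$ are those for $\phi$ shifted by $(\zeta,\zeta)$. Its wave map is therefore $a\mapsto q|a|+2\zeta$. Give every $x\in\mathcal U$ the cost
$$\psi(v_+)+\psi(v_-)+\tfrac12\|\bm v_\perp\|_2^2.$$
Its gradient at the origin has norm $\sqrt2(1+\sqrt\kappa)\zeta=1$, so it belongs to $\mathcal S_\kappa$. Every plan at $x$ satisfies
\begin{equation}
\begin{aligned}
B_x&=\frac q{\sqrt2}\bigl(|a_+|+|a_-|\bigr)+2\sqrt2\,\zeta\\
&\ge q\,|\langle\bm g,\bm a_x\rangle|+1-q.
\end{aligned}
\label{eq:rectify}
\end{equation}

Let $\varepsilon_0=(1-q)/(4\sqrt\Delta)$. We claim that, if all edges of $\mathcal U$ down to depth $n$ have mismatch at most $\varepsilon_0$, then every node $x$ of depth $d\le n$ satisfies
\begin{equation}
B_x\ge(n-d)(1-q)\sigma_x.
\label{eq:blowup}
\end{equation}
For $d=n$ this follows from \eqref{eq:rectify}. For $d<n$, we combine \eqref{eq:children} and \eqref{eq:rectify} with $\sum_yg_y\le\sqrt\Delta$ and $\sigma_x\le1/2$ to obtain
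$$B_x\ge q\sum_yg_yB_y+\frac{1-q}2\ge q\sum_yg_yB_y+(1-q)\sigma_x.$$
By \eqref{eq:weights}, $q\sum_yg_y\sigma_y=\vartheta\sigma_x\ge\sigma_x$. The claim follows by induction toward the root.

Consider the covering run of any protocol with these costs. After any fixed round, $B_{x_0}$ is finite. Taking $n$ large in \eqref{eq:blowup} shows that some edge has mismatch above $\varepsilon_0$. By Lemma~\ref{le:cover}, $R_k(\mathcal S_\kappa)\ge\varepsilon_0$.

Finally, suppose that the protocol, possibly randomized, is resilient. The tree has countably many edges. By Lemma~\ref{le:cover}, with probability one the sequence $B_{x_0}(k)$ is bounded and the mismatch tends to zero on every edge. Only finitely many edges lie within depth $n$, so \eqref{eq:blowup} gives
$$\liminf_{k\to\infty}B_{x_0}(k)\ge n(1-q)\sigma_{x_0}\quad\text{for every }n.$$
This contradicts boundedness. \eod

\begin{remark}
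The gradient bound in Assumption~\ref{as:S} cannot be dropped on any graph with a cycle. If $\vartheta<1$, multiply $\zeta$ at depth $d$ by $\vartheta^{-d}$. The same induction gives \eqref{eq:blowup} with an extra factor $\vartheta^{-d}$ on the right, and resilience again fails. \eod
\end{remark}

\subsection{Proof of Theorem~\ref{th:convex}}\label{sec:pf2}
With the stated $\beta$, \eqref{eq:res} gives $r_{ij}(K)\le2/K+2(1-\beta)$. Part a follows from $1-\beta\le\ln(1/\beta)$. If $\rho>1$, then $\beta\to\rho^{-1/2}$ by \eqref{eq:growth}, which proves the upper bound in part b.

For the lower bound, let $\rho>1$ and put
$$\varepsilon=\gamma(1-\rho^{-1/2}),\qquad t=\tfrac12(1+\rho^{-1/2}),\qquad\omega=t\sqrt\rho.$$
Then $\omega>1$, and $\sigma_y-\varepsilon\ge t\sigma_y>0$ for all $y\in\mathcal U$. Let $H$ be an even, differentiable, convex function with $|H'|\le1/2$ and
$$H'(w)=-\tfrac12\quad\text{for }w\le-2\gamma(\omega-1).$$
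A scaled Huber function has these properties.

Consider two covering runs, indexed by a sign. The cost of each node is $\iota$ plus the following function:
\begin{itemize}
\item $H(\langle\bm e+\bm g,\bm v\rangle)$ at nodes of $\mathcal U$ of depth less than $K$;
\item $\mp\frac12\langle\bm e,\bm v\rangle$ at nodes of $\mathcal U$ of depth $K$;
\item $\frac12s_o^2$ at $o$, extended affinely outside $[-1,1]$, where $s_o$ is the first coordinate on its link to $x_0$;
\item zero at all other nodes.
\end{itemize}
These costs belong to $\mathcal L$. Suppose that a deterministic protocol guarantees mismatch at most $\varepsilon$ after $K$ rounds. By Lemma~\ref{le:cover}, this bound holds on every edge of $\mathcal T$ in both runs.

Take the run with the upper sign. For $x\in\mathcal U$, write $s_x=\langle\bm e,\bm v_x\rangle$ and $P_x=\langle\bm e,\bm p_x\rangle$. We claim that, at all depths up to $K$,
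\begin{equation}
\max\{s_x,P_x\}\ge\sigma_x.
\label{eq:signal}
\end{equation}
At depth $K$, either $s_x=1$ or $P_x\ge1/2$, so the claim holds there.

Suppose that it holds at all children of $x$, and that $s_x<\sigma_x$. Let $\mu_x=-H'(\langle\bm e+\bm g,\bm v_x\rangle)$. Since the upper capacity bound on $s_x$ is inactive, $P_x\ge\mu_x$. It therefore suffices to show that $\mu_x\ge\sigma_x$. Let $v^y$ and $p^y$ be the first coordinates of the plan of $x$ on its link to a child $y$. By \eqref{eq:signal} at $y$ and the mismatch bound, $v^y\le-t\sigma_y$ or $p^y\ge t\sigma_y$. There are two cases.

If some child has $v^y>-t\sigma_y$, then the lower capacity bound on $v^y$ is inactive. Hence $g_y\mu_x\ge p^y\ge t\sigma_y$, and $\mu_x\ge\omega\sigma_x\ge\sigma_x$.

Otherwise, \eqref{eq:weights} gives $\langle\bm g,\bm v_x\rangle\le-\omega\sigma_x$. The argument of $H'$ is then at most $-(\omega-1)\sigma_x\le-2\gamma(\omega-1)$, so $\mu_x=1/2\ge\sigma_x$. This proves \eqref{eq:signal}.

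Let $P_o$ be the price that $o$ assigns to $s_o$. Applying \eqref{eq:signal} at $x_0$ shows that $s_o<0$ or $P_o>0$. Every plan at $o$ has $P_o=-(1+\tau)s_o$ for some $\tau\ge0$, so $s_o<0$ in either case. In the run with the lower sign, the same argument applied to the negated plans gives $s_o>0$. But the two runs have the same costs within distance $K$ of $o$, so they produce the same plan at $o$. This contradiction shows that $R_K(\mathcal L)\ge\varepsilon$. \eod

\subsection{Proof of Theorem~\ref{th:flow}}\label{sec:pf3}
All norms in this proof are maximum norms. Whatever its neighbors send, an honest agent has $\|\bm\lambda_i(k)\|\le1$ and $\|\bm\lambda_i(k)-\bm\lambda_i(k-1)\|\le2/(k+2)$. By Lemma~\ref{le:flow}, the same bounds hold for $\bm p_i(k)$. On an honest link, they therefore hold for $\bar{\bm p}(k)=(\bm p_i^j(k)+\bm p_j^i(k))/2$.

Let $\beta_k=k/(k+2)$. In round $k$, both ends form the candidate $\beta_k\bar{\bm p}(k-1)$, which lies in the unit cube. In round $1$ its norm is at most $1/3$, so it is accepted. If the candidate of round $k$ is accepted, then so is the next one, because
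\begin{align*}
&\|\beta_{k+1}\bar{\bm p}(k)-\beta_k\bar{\bm p}(k-1)\|\\
&\quad\le\frac{2k}{(k+2)^2}+\frac2{(k+2)(k+3)}\le\frac2{k+3}.
\end{align*}
The last inequality is equivalent to $k^2+4k+2\le(k+2)^2$. Thus both ends always hold the same value $\bm\lambda(k)=\beta_k\bar{\bm p}(k-1)$. By \eqref{eq:local} and the preceding estimate,
\begin{align*}
\frac\eta2\|\bm v_i^j(K)+\bm v_j^i(K)\|&=\|\bar{\bm p}(K)-\bm\lambda(K)\|\\
&\le1-\beta_{K+1}+\frac2{K+3}=\frac4{K+3}.
\end{align*}
Moreover, $\|\bm p_i^j(K)-\bm p_j^i(K)\|=\eta\|\bm v_i^j(K)-\bm v_j^i(K)\|\le2\eta$. With $\eta=2/\sqrt{K+3}$, both parts of the mismatch are at most $4/\sqrt{K+3}$. \eod

\section{Conclusion and Future Work}
For synchronous link-based resource sharing without signatures, we have determined when arbitrarily many Byzantine agents can be confined to misreporting their costs. For normalized smooth, strongly convex costs the condition is $q^2\rho<1$, and a local energy test achieves resilience whenever any protocol does. For capacitated Lipschitz convex costs, a second cycle already imposes an error floor on deterministic protocols, while network flow structure removes the floor on every graph.

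Three questions are left open. We do not know the threshold when the number of attackers is known to be smaller than $f(\G)$. We have not shown that the rate in Theorem~\ref{th:flow} is optimal. Finally, the floor in Theorem~\ref{th:convex} is proved only for deterministic protocols, and it is not known whether randomization can remove it in expectation.

\end{document}
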